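# Random Vector Functional Link Networks Attain the Optimal Approximation Rate on Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Random Vector Functional Link (RVFL) network, the hidden layer is drawn at random and only the output layer is trained. Needell, Nelson, Saab, Salanevich and Schavemaker showed that a function on a compact $d$-dimensional submanifold of $\mathbb R^N$ can be approximated by a collection of such networks, one for each chart of a known atlas. We remove the atlas and determine the optimal rate. The hidden weights are randomly scaled Gaussian vectors, drawn without knowledge of the manifold or its dimension. A single network with $n$ such nodes approximates functions of smoothness $s$ with expected squared error $O(n^{-2s/d})$. The constant does not depend on $N$, and no hidden layer chosen independently of the target has a better rate. The result holds for all $s$ with the usual smooth activations, and for $s<1+d/2$ with any Lipschitz sigmoid. We also prove rates for the remaining activations considered by Needell et al., high-probability bounds, and bounds in the uniform norm.

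**Keywords:** Random Vector Functional Link, random features, function approximation, smooth manifold, intrinsic dimension

## 1 Introduction

A neural network with one hidden layer of $n$ nodes and activation function $\rho$ computes
$$f_{n,v}(x)=\sum_{i=1}^n v_i\,\rho(\langle w_i,x\rangle+b_i),\qquad x\in\mathbb R^N .$$
Fitting all of its parameters is a nonconvex problem. An RVFL network draws the pairs $(w_i,b_i)$ at random and freezes them, which leaves a linear least squares problem for $v$. The basic theoretical question is how many nodes this simplification costs.

The universal approximation theorem for RVFL networks goes back to Igelnik and Pao [1]. Needell et al. [2] corrected it, made it non-asymptotic, and extended it to functions on a $d$-dimensional submanifold of $\mathbb R^N$. Their manifold construction requires an atlas: the input is converted to local coordinates, and each chart has its own network. The number of nodes comes from a Monte-Carlo estimate.

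Later work has sharpened the Euclidean theory. Hsu et al. [3] and Salanevich and Schavemaker [4] bounded the width of random ReLU networks for Lipschitz targets. For targets of Sobolev smoothness $s$ on a domain in $\mathbb R^N$, random hidden layers achieve squared error $(n/\log n)^{-2s/N}$. This was shown by Liu, Mao and Xu [5] for powers of the ReLU, with $s$ limited by the power, and by Fu and Wang [6] for tanh, erf and the logistic function. Related results cover analytic activations on the sphere [7] and deterministic localized features [8].

Applied to a neighborhood of a submanifold, these bounds have exponents governed by $N$. Leverage score sampling [9, 10] applies on general domains, but its sampling density depends on the domain. Deep networks achieve rates governed by $d$ when their inner weights are adapted to the manifold [11, 12].

We show that an ordinary RVFL network, whose hidden layer uses no information about the manifold, attains the optimal intrinsic rate. To our knowledge, this is the first such result for a general submanifold.

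### 1.1 Notation

Throughout, $\mathcal M$ is a smooth compact Riemannian manifold of dimension $d\ge1$ without boundary, and $\iota\colon\mathcal M\to\mathbb R^N$ is a smooth embedding. Networks are evaluated at $\iota(x)$. For a submanifold, one takes the inclusion map and the induced metric. We write $\varrho(x,y)$ for the minimum of $1$ and the geodesic distance.

The Euclidean norm is $|\cdot|$, and the norm of $L^2(\mathcal M)$ is $\|\cdot\|$. The symbol $\preceq$ denotes the order of quadratic forms, and $(\phi\otimes\phi)h=\langle\phi,h\rangle\phi$. The Fourier transform is $\hat F(t)=\int F(z)e^{-\mathrm itz}dz$.

Let $\Delta$ be the Laplace–Beltrami operator and $\Lambda=(I-\Delta)^{1/2}$. We set
$$\|f\|_{H^s}=\|\Lambda^sf\|,\qquad \|f\|_{\mathcal B^s}=\sup_{\lambda\ge1}\lambda^s\|\mathbf 1_{[\lambda,\infty)}(\Lambda)f\| .$$
For $s>0$, $\mathcal B^s$ is the Besov space $B^s_{2,\infty}$. Both $H^s$ and the Hölder space $C^s$ embed continuously in it.

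Fix finitely many smooth vector fields that span every tangent space. The norm $\|F\|_{C^k}$ is the maximum of $\sup|YF|$ over products $Y$ of at most $k$ of these fields. We call $\iota$ *$(k,L)$-regular* if
$$\|\iota\|_{C^k}\le L\qquad\text{and}\qquad \varrho(x,y)\le L\,|\iota(x)-\iota(y)|\quad\text{for all }x,y .$$
For each $k$, every smooth embedding has this property for some $L$. Each result below uses it for one value of $k$, determined by $d$ and the exponents in the statement.

Constants $c,C>0$ may depend on the Riemannian manifold $\mathcal M$, on $L$, on $\rho$ and on those exponents. **They do not depend on $N$**, nor on $f$, $n$ or the parameters $m,\tau,\eta$ introduced below.

Finally, $V_n\subset L^2(\mathcal M)$ is the span of the first $n$ nodes. For a ridge parameter $\tau>0$, put
$$\mathcal E_n(f)=\min_{v\in\mathbb R^n}\Big\{\int_{\mathcal M}|f-f_{n,v}|^2dx+\tau|v|^2\Big\}\ \ge\ \operatorname{dist}(f,V_n)^2 .$$

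### 1.2 Main results

The hidden parameters are independent copies of
$$(w,b)=R\,(g,\beta),\qquad (g,\beta)\sim\mathcal N(0,I_{N+1}),\tag{1}$$
where the scale $R$ is independent of $(g,\beta)$. Let $\zeta,\zeta'$ be independent, each taking the value $i\ge1$ with probability $1/(i(i+1))$. For an integer $m\ge1$, let $\mathsf P_m$ be the law (1) with
$$\log_2R=\max\big\{0,\ \lfloor\zeta^{-1}\log_2m\rfloor+1-\zeta'\big\}.$$
Let $\mathsf P_\infty$ be the law (1) with $\log_2R=\zeta-1$. These laws do not involve $\mathcal M$, $d$, $\rho$ or the target.

We consider three hypotheses on the activation.

* **(H1)** The function $\rho$ is continuous. For some integer $q\ge0$, its distributional derivative $\nu=\rho^{(q)}$ is a finite signed measure with $\nu(\mathbb R)\ne0$. For some real $r\ge1$ with $r+d/2>q$,
$$\int_{|t|\ge1}|t|^{2(r-q)}|\hat\nu(t)|^2dt<\infty .$$
* **(H2)** The function $\rho$ is integrable and Lipschitz, and $\int\rho\neq0$.
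* **(H3)** The function $\rho$ is integrable, bounded and Borel, and $\int\rho\ne0$.

Hypothesis (H1) holds for all large $r$ for tanh, the logistic function, arctan, sech, the Gaussian, softplus and GELU. It holds with $q=r=1$ for every Lipschitz sigmoid, by which we mean that $\rho'\in L^1\cap L^\infty$ and $\int\rho'\neq0$. These sigmoids and (H3) cover the two classes in [2, Theorem 1]. Hypothesis (H2) is that of [2, Theorems 2 and 3].

**Theorem 1.** *Let $\rho$ satisfy (H1), and let $0<s<r+d/2$. Draw the hidden layer from $\mathsf P_m$, and let $0<\tau\le m^{-2r/d}$ and $\eta\in(0,1)$.*

*(i) If $n\ge m$, then every $f\in\mathcal B^s$ satisfies*
$$\mathbb E\,\mathcal E_n(f)\le C\,m^{-2s/d}\,\|f\|_{\mathcal B^s}^2 .$$

*(ii) If $n\ge m\log(em/\eta)$, then with probability at least $1-\eta$,*
$$\mathcal E_n(f)\le C\,m^{-2s/d}\,\|f\|_{\mathcal B^s}^2\qquad\text{for all }f\in\mathcal B^s\text{ simultaneously.}$$

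**Remark 1.**

1. The choice $m=n$ gives the rate $n^{-2s/d}$. One can also apply Markov's inequality to $\lceil\log(1/\eta)\rceil$ independent blocks of $m$ nodes and keep the best block. For a fixed $f$ with $\|f\|_{\mathcal B^s}\le1$, this gives squared error at most $\varepsilon\in(0,1)$ with probability at least $1-\eta$ using
$$n\le C\,\varepsilon^{-d/(2s)}\lceil\log(1/\eta)\rceil$$
nodes.
2. The explicit bound in [2, Theorem 8] asks for at least of order $\alpha^2\Omega^{2d+2}\varepsilon^{-1}$ nodes per chart. Its parameters $\alpha,\Omega$ depend on $\varepsilon$, which the abridged statement [2, Theorem 3] does not display. For $s$-Hölder targets with $s<1$, the smoothing estimate of [2] calls for $\Omega\asymp\varepsilon^{-1/(2s)}$. The exponent of $1/\varepsilon$ thus falls from at least $1+(d+1)/s$ to $d/(2s)$.
3. When $d\ge2$, the ReLU satisfies (H1) with $q=2$ and any $r\in(1,3/2)$. Its span $V_n$ is unaffected by $R$. Standard Gaussian weights therefore give the above bounds on $\operatorname{dist}(f,V_n)^2$ for all $s<(d+3)/2$.
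4. The Euclidean setting of [2] is the case where $d$ is the input dimension. It suffices to place the support of $f$ in a flat part of a closed hypersurface of $\mathbb R^{d+1}$.

The same laws work for all other activations admitted in [2].

**Theorem 2.** *Let $0<\tau\le m^{-1/d}$. Both conclusions of Theorem 1 hold with $m^{-2s/\bar d}$ in place of $m^{-2s/d}$ in each of the following cases:*

*(i) $\rho$ satisfies (H2), $0<s\le(d+1)/2$, and $\bar d$ is any number greater than $d$;*

*(ii) $\rho$ satisfies (H3), $0<s<(d+1)/2$, and $\bar d=d+1$.*

In [2], each sampling distribution is tied to a prescribed accuracy, and the guarantee for that distribution does not tend to zero with $n$. The next theorem gives convergence, with a rate, from one fixed distribution. It also treats the uniform norm.

**Theorem 3.** *(i) Let $\rho,s,\bar d$ be as in Theorem 2, or as in Theorem 1 with $\bar d=d$. Draw an infinite sequence of nodes from $\mathsf P_\infty$. Almost surely, $\operatorname{dist}(f,V_n)\to0$ for every $f\in L^2(\mathcal M)$, and for all sufficiently large $n$,*
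$$\operatorname{dist}(f,V_n)^2\le C\big(n^{-1}\log^3n\big)^{2s/\bar d}\|f\|_{\mathcal B^s}^2\qquad\text{for all }f\in\mathcal B^s .$$

*(ii) Suppose that $\rho$ satisfies (H1) for all large $r$. Let $s>0$ and $0<\epsilon<1$, and draw $n=\lceil m\log(em^2)\rceil$ nodes from $\mathsf P_m$, where $m\ge2$. With probability at least $1-2/m$,*
$$\inf_v\ \sup_{\mathcal M}|f-f_{n,v}|\le C\,m^{-(1-\epsilon)s/d}\|f\|_{C^s}\qquad\text{for all }f\in C^s .$$

Our last result shows that the rate in Theorem 1(i) is optimal and that the logarithm in Theorem 1(ii) cannot be removed in general. It also shows that a hidden layer which ignores the embedding must be random if the bound is to be free of $N$.

**Theorem 4.** *Let $s>0$.*

*(i) Every random subspace $V\subset L^2(\mathcal M)$ of dimension at most $n$ satisfies*
$$\sup_{\|f\|_{H^s}\le1}\mathbb E\operatorname{dist}(f,V)^2\ge c\,n^{-2s/d}.$$

*(ii) Let $\rho(z)=\max\{0,1-|z|\}$, and let $\mathcal M$ be a smooth closed curve containing a straight segment of length one. For large $n$ and any law of the form (1), with probability at least $1/2$,*
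$$\sup_{\|f\|_{H^s}\le1}\operatorname{dist}(f,V_n)^2\ge c\,(n^{-1}\log n)^{2s}.$$

*(iii) If $N\ge n+d+1$, then for any fixed $n$ nodes there is a $d$-dimensional unit sphere, centered at the origin, on which all of them are constant.*

### 1.3 Organization

Section 2 contains a sampling lemma and the geometric background. Section 3.1 states a more precise theorem for a general law of $R$ and derives Theorems 1 and 2 from it. Theorems 3 and 4 are proved in Sections 3.2 and 3.3, and the technical lemmas in Section 3.4. Section 4 discusses what remains open.

## 2 Materials and Methods

### 2.1 Approximation by the span of random vectors

Let $\phi,\phi_1,\phi_2,\dots$ be i.i.d. random elements of $L^2(\mathcal M)$. Define $\mathcal E_n$ as above with these vectors as the nodes, and put $\mathcal E_0(f)=\|f\|^2$. Solving the normal equations gives
$$\mathcal E_n(f)=\Big\langle f,\Big(I+\tau^{-1}\sum_{i\le n}\phi_i\otimes\phi_i\Big)^{-1}f\Big\rangle .\tag{2}$$

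Part (ii) of the next lemma is a version of Bach's leverage score bound [9]. The rank-one update in part (i) is close in spirit to the analyses of randomly pivoted Cholesky [15] and of expected random projections [16].

**Lemma 1.** *Let $A\succeq I$ be a bounded operator and $M$ a positive integer. Let $\theta\ge0$ be a random variable, jointly distributed with $\phi$, such that*
$$\theta\,\big(\tau+\langle\phi,A^{-1}\phi\rangle\big)\le M\quad\text{almost surely.}$$
*Put $B=\mathbb E[\theta\,\phi\otimes\phi]$.*

*(i) If $\mathbb E\,\mathcal E_n(f)\le\langle f,A^{-1}f\rangle$ for all $f$, then $\mathbb E\,\mathcal E_{n+M}(f)\le\langle f,(A+B)^{-1}f\rangle$ for all $f$.*

*(ii) If $A\preceq I+B$ and $n\ge18M\log(8M/\eta)$, then with probability at least $1-\eta$ we have $\mathcal E_n(f)\le2\langle f,(I+B)^{-1}f\rangle$ for all $f$.*

*Proof.* (i) Put $A_i=A+iB/M$, and assume that the bound holds with $A_i$ for $n+i$ vectors. Denote the next vector by $\phi$. For any real $y$ depending only on $\phi$ and $f$,
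$$\mathcal E_{n+i+1}(f)\le\mathcal E_{n+i}(f-y\phi)+\tau y^2 .$$
Condition on $\phi$, apply the assumption to $f-y\phi$, and minimize over $y$. This gives
$$\mathbb E\big[\mathcal E_{n+i+1}(f)\mid\phi\big]\le\langle f,A_i^{-1}f\rangle-\frac{\langle\phi,A_i^{-1}f\rangle^2}{\tau+\langle\phi,A_i^{-1}\phi\rangle}.$$
Since $A_i\succeq A$, the reciprocal of the denominator is at least $\theta/M$. Therefore
$$\mathbb E\,\mathcal E_{n+i+1}(f)\le\big\langle f,(A_i^{-1}-M^{-1}A_i^{-1}BA_i^{-1})f\big\rangle\le\langle f,A_{i+1}^{-1}f\rangle .$$
The last step is $I-X\preceq(I+X)^{-1}$ for $X=M^{-1}A_i^{-1/2}BA_i^{-1/2}$. Induction on $i$ proves (i).

(ii) We use the Bernstein inequality [17, Theorem 7.7.1]. If $Y_i$ are independent centered symmetric matrices with $Y_i\preceq I$ and $\sum\mathbb EY_i^2\preceq\mathsf V$, then for $t\ge\|\mathsf V\|_{\rm op}^{1/2}+1/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum Y_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}\mathsf V}{\|\mathsf V\|_{\rm op}}\exp\Big(-\frac{t^2/2}{\|\mathsf V\|_{\rm op}+t/3}\Big).$$
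It extends to the operators below by applying it to an increasing sequence of finite-dimensional compressions.

We may replace $A$ by $I+B$. For i.i.d. copies $(\theta_i,\phi_i)$, let $X_i=\theta_i\,(A^{-1/2}\phi_i)\otimes(A^{-1/2}\phi_i)$. Then
$$\operatorname{tr}X_i\le M,\qquad \mathbb EX_i\preceq I,\qquad \mathbb EX_i^2\preceq M\,\mathbb EX_i .$$
Take $Y_i=\mathbb EX_i-X_i$, $t=n/2$ and $\mathsf V=nM(\mathbb EX_1+h\otimes h)$, where $h$ is a unit vector. We have $nM\le\|\mathsf V\|_{\rm op}\le2nM$ and $\operatorname{tr}\mathsf V\le2nM^2$. The condition on $t$ holds because $n\ge18M$.

Outside an event of probability at most $8Me^{-n/(18M)}\le\eta$, it follows that
$$I+\frac1n\sum_{i\le n}\theta_i\,\phi_i\otimes\phi_i\succeq\frac12A .$$
As $\theta_i/n\le M/(n\tau)\le1/\tau$, formula (2) finishes the proof. ∎

### 2.2 Gaussian kernels on smooth, compact manifolds

We use the following standard facts about $\mathcal M$. For an integer $k\geq 0$, the quantity $\|F\|_{H^k}^2$ is comparable to $\sum_Y\|YF\|^2$, summed over products of at most $k$ of the fixed vector fields. The spaces $H^s$ form an interpolation scale, and $H^{k+d}\subset C^k$. The $n$-th eigenvalue of $\Lambda$ is at most $Cn^{1/d}$. A ball of radius $t\le1$ has volume comparable to $t^d$. Finally,
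$$\iint_{\varrho(x,y)\le t}|F(x)-F(y)|^2\,dx\,dy\le Ct^{d+2}\|F\|_{H^1}^2\qquad(t>0).\tag{3}$$
For small $t$, this follows by integrating the gradient along segments in charts. For other $t$ it is trivial.

Fuselier and Wright [18] identified the native spaces of restricted Sobolev kernels by means of the trace theorem in $\mathbb R^N$. We need one direction of such a statement with a constant free of $N$. It is proved in Section 3.4.1.

**Lemma 2.** *Let $\sigma>0$, let $k>\sigma$ be an integer, and let $\iota$ be $(k+1,L)$-regular. For $t>0$, let $G_t$ be the operator on $L^2(\mathcal M)$ with kernel $\exp(-t^2|\iota(x)-\iota(y)|^2/2)$. Then $0\preceq G_t\preceq Ct^{-d}I$, and*
$$\|h\|_{H^{-\sigma}}^2\le C\int_1^\infty t^{d-1-2\sigma}\langle h,G_th\rangle\,dt\qquad\text{for all }h\in L^2(\mathcal M).$$

## 3 Results

### 3.1 Proof of Theorems 1 and 2

The three hypotheses are handled together by attaching two exponents $a,r\ge0$ to each. We put
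$$d_*=d+1+a-2r,\qquad s_*=\tfrac12(d+1+a).$$

| Hypothesis | $a$ | $r$ | $d_*$ | $s_*$ |
|---|---|---|---|---|
| (H1) | $2r-1$ | as in (H1) | $d$ | $r+d/2$ |
| (H2), with any integer $p\ge3$ | $1/p$ | $1/2-1/p$ | $d+3/p$ | $(d+1+1/p)/2$ |
| (H3) | $0$ | $0$ | $d+1$ | $(d+1)/2$ |

Under (H2) and (H3) we set $q=0$ and $\nu=\rho(z)\,dz$.

**Theorem 5.** *Let $0<s<s_*$. Draw the hidden layer from (1), and write $\mu_j=\mathbb P(R=2^j)$. Let $J\ge0$ be an integer with $\mu_0,\dots,\mu_J>0$, let $0<\tau\le2^{-2Jr}$, and put*
$$\pi_J=\min_{0\le j\le J}(J-j+1)^2\mu_j,\qquad M_J=2^{Jd_*}/\pi_J .$$
*There are constants $C$ and $C_1\ge1$, independent of $J$ and of the law of $R$, with the following properties.*

*(i) If $n\ge C_1M_J$, then $\mathbb E\,\mathcal E_n(f)\le C2^{-2Js}\|f\|_{\mathcal B^s}^2$ for every $f\in\mathcal B^s$.*

*(ii) If $n\ge C_1M_J\log(eM_J/\eta)$, then with probability at least $1-\eta$ we have $\mathcal E_n(f)\le C2^{-2Js}\|f\|_{\mathcal B^s}^2$ for all $f\in\mathcal B^s$.*

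*Proof.* Fix $\sigma$ with
$$\max\{s,\ r,\ q,\ (d-1)/2\}<\sigma<s_* .$$
Fix an integer $k>\sigma$ with $k\ge2$, and with $k\ge p$ under (H2). We use $(k+d,L)$-regularity of $\iota$.

For $\lambda\ge1$, define
$$D_\lambda=I+\lambda^{2\sigma}\Lambda^{-2\sigma}.$$
The form $\langle f,D_\lambda^{-1}f\rangle$ measures the part of $f$ above frequency $\lambda$. A dyadic decomposition of the spectrum and the inequality $s<\sigma$ give
$$\langle f,D_\lambda^{-1}f\rangle\le\sum_{i\ge0}\min\{1,(2^{i+1}/\lambda)^{2\sigma}\}\,2^{-2is}\|f\|_{\mathcal B^s}^2\le C\lambda^{-2s}\|f\|_{\mathcal B^s}^2 .\tag{4}$$
It therefore suffices to bound $\mathcal E_n(f)$ by a multiple of $\langle f,D_{2^J}^{-1}f\rangle$. We do this in four steps.

*Step 1: a single node.* A node of scale $R$ varies mainly in a slab of width about $1/R$. A slab tangent to $\mathcal M$ may contain much more than a $1/R$ share of its volume. Under (H1), the next lemma shows that such tangencies cause no loss. It is proved in Section 3.4.2.

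**Lemma 3.** *Let $u\in C^\infty(\mathcal M)$, $U=1+\|u\|_{C^k}$ and $1\le R\le\lambda$. Then $\phi=\rho(Ru)$ satisfies*
$$\langle\phi,D_\lambda^{-1}\phi\rangle\le CU^{4k}R^a\lambda^{-2r}.$$

*Step 2: Gaussian tails.* Put $u_g(x)=\langle g,\iota(x)\rangle$. By the Sobolev embedding,
$$\|u_g\|_{C^k}^2\le C_0\|u_g\|_{H^{k+d}}^2=:\langle g,Qg\rangle=:T^2,$$
where $T=T(g)\ge0$ and $Q$ is a positive semidefinite $N\times N$ matrix. Summing over the coordinates $\iota_i$ of $\iota$, we obtain
$$\operatorname{tr}Q=C_0\sum_{i=1}^N\|\iota_i\|_{H^{k+d}}^2\le C\sum_Y\int_{\mathcal M}|Y\iota|^2\,dx\le C.\tag{5}$$
This trace bound is what keeps $N$ out of the constants. Define
$$\omega=e^{-T^2}\mathbf 1\{|\beta|\le T+2\},\qquad\phi^{(j)}=\rho\big(2^j(u_g+\beta)\big).$$
The weight $\omega$ is used only in the analysis. Where it is nonzero, $\|u_g+\beta\|_{C^k}\le2T+2$. Lemma 3 and the bound $\tau\le2^{-2Jr}$ now give
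$$\omega\,\big(\tau+\langle\phi^{(j)},D_{2^l}^{-1}\phi^{(j)}\rangle\big)\le C\,2^{ja-2lr}\qquad(0\le j\le l\le J).\tag{6}$$

*Step 3: the covariance of the nodes.* Set $B_{-1}=0$, and for $j,l\ge0$ set
$$\Sigma_j=\mathbb E\big[\omega\,\phi^{(j)}\otimes\phi^{(j)}\big],\qquad B_l=2^{2l\sigma}\sum_{j=0}^l2^{j(d+1-2\sigma)}\Sigma_j .$$
The next lemma says that the scales up to $2^l$ detect all intrinsic frequencies up to $2^l$. It is proved in Section 3.4.3.

**Lemma 4.** *For every $l\ge0$ we have $I+B_l\succeq cD_{2^l}$.*

Since $D_{2\lambda}\preceq4^\sigma D_\lambda$ and $D_1\preceq2I$, it follows that
$$I+B_{l-1}\succeq cD_{2^l}\qquad(l\ge0).\tag{7}$$

*Step 4: sampling level by level.* Each new batch of nodes corrects the error left by the others, as in the corrective scheme of Bresler and Nagaraj [14].

Let $\phi=\rho(R(u_g+\beta))$. For $0\le l\le J$, define
$$\theta_l=\mu_j^{-1}\,2^{2l\sigma+j(d+1-2\sigma)}\,\omega\quad\text{on the event }\{R=2^j\},\quad 0\le j\le l,$$
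and $\theta_l=0$ otherwise. Then $\mathbb E[\theta_l\,\phi\otimes\phi]=B_l$.

Put $\delta=2(s_*-\sigma)>0$. By (6), (7) and the definition of $d_*$,
$$\theta_l\big(\tau+\langle\phi,(I+B_{l-1})^{-1}\phi\rangle\big)\le C\,2^{ld_*}\max_{0\le j\le l}\mu_j^{-1}2^{-(l-j)\delta}.$$
We also have $\mu_j^{-1}\le\pi_J^{-1}(J-l+1)^2(l-j+1)^2$. Hence the left side is bounded by a deterministic positive integer
$$n_l\le C\pi_J^{-1}(J-l+1)^2\,2^{ld_*}.$$
In particular, $n_0+\dots+n_J\le CM_J$.

Start from $\mathcal E_0(f)=\|f\|^2$. For $l=0,\dots,J$, apply Lemma 1(i) with $A=I+B_{l-1}$, $\theta=\theta_l$ and $M=n_l$, and use $A+B_l\succeq I+B_l$. For $n\ge n_0+\dots+n_J$, this yields
$$\mathbb E\,\mathcal E_n(f)\le\langle f,(I+B_J)^{-1}f\rangle .$$
Lemma 4 and (4) now give (i).

For (ii), apply Lemma 1(ii) with $A=I+B_{J-1}\preceq I+B_J$, $\theta=\theta_J$ and $M=n_J\le CM_J$. Then use Lemma 4 and (4) again. ∎

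*Proof of Theorems 1 and 2.* Let $d'=d$ under (H1) and (H2), and $d'=d+1$ under (H3). Put $J_0=\lfloor(\log_2m)/d'\rfloor$. The event $\{\zeta=d',\ \zeta'=J_0-j+1\}$ shows that $\mu_j\ge c(J_0-j+1)^{-2}$ for $0\le j\le J_0$. Consequently,
$$M_J\le C(J_0-J+1)^2\,2^{Jd_*}\qquad(0\le J\le J_0).$$

Under (H1) and (H3) we have $d_*=d'$. Take $J=J_0-J_1$, where $J_1$ is a constant so large that $C_1M_J\le m$. Then $cm^{1/d'}\le2^J\le m^{1/d'}$.

Under (H2), choose $p$ with $d_*<\bar d$ and take $J=\lfloor(\log_2m)/\bar d\rfloor$. For large $m$, we then have $C_1M_J\le C\log^2(2m)\,m^{d_*/\bar d}\le m$.

In each case, the stated conditions on $n$ and $\tau$ imply those of Theorem 5, and that theorem gives the stated rate. The argument excludes only a bounded range of $m$. In that range, the bound $\mathcal E_n(f)\le\|f\|^2\le\|f\|_{\mathcal B^s}^2$ suffices. ∎

### 3.2 Proof of Theorem 3

(i) Choose the exponents so that $d_*\le\bar d$. Under $\mathsf P_\infty$ we have $\mu_j=1/((j+1)(j+2))$, so $M_J\le(J+2)^22^{Jd_*}$. Let $J$ be the largest integer with $2^{Jd_*}\le cn/\log^3n$. For small $c$ and large $n$, Theorem 5(ii) applies with $\eta=n^{-2}$.

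The Borel–Cantelli lemma gives the stated rate. Convergence for every $f\in L^2$ follows on the same event, because $\mathcal B^s$ is dense in $L^2$.

(ii) Put $\lambda=m^{1/d}$ and $\xi=\lambda^{1-\epsilon}$. Choose an integer $k>\max\{s,d,q\}$ with $(k-d)\epsilon\ge s+8d^2$. If $\|f\|_{C^s}\le1$, mollification in charts produces $\tilde f$ with
$$\sup|f-\tilde f|\le C\xi^{-s},\qquad\|\tilde f\|_{H^k}\le C\xi^k .$$
Apply Theorem 1(ii) with smoothness $k$, $r=k$, $\tau=\lambda^{-2k}$ and $\eta=1/m$. On its event, which does not depend on $f$, there is $v$ such that $F=\tilde f-f_{n,v}$ satisfies
$$\|F\|\le C\lambda^{-k\epsilon},\qquad|v|\le C\xi^k\le Cm^k .$$

Let $U_i=1+\|u_{g_i}+\beta_i\|_{C^k}$. The computation (5) gives $\mathbb EU_i^2\le C$. Since $n\le Cm^2$, Markov's inequality and a union bound give $\max_iU_i\le Cm^2$ with probability at least $1-1/m$.

The decomposition of $\rho$ in Section 3.4.2 shows that $|\rho^{(j)}(z)|\le C(1+|z|)^q$ for $j\le k$. As $R_i\le m$, each node has $H^k$ norm at most $C(R_iU_i)^{2k}\le Cm^{6k}$. Hence $\|F\|_{H^k}\le Cm^{8k}$. By the Sobolev embedding and interpolation,
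$$\sup|F|\le C\|F\|^{1-d/k}\|F\|_{H^k}^{d/k}\le C\lambda^{-(k-d)\epsilon}m^{8d}\le C\lambda^{-s}.$$
Adding the mollification error proves (ii). ∎

### 3.3 Proof of Theorem 4

(i) Let $e_1,\dots,e_{2n}$ be the first $2n$ orthonormal eigenfunctions of $\Lambda$. The orthogonal projection onto $V$ has trace at most $n$, so $\sum_{i\le2n}\operatorname{dist}(e_i,V)^2\ge n$. Some $e_i$ therefore has $\mathbb E\operatorname{dist}(e_i,V)^2\ge1/2$, while $\|e_i\|_{H^s}\le Cn^{s/d}$.

(ii) Divide the segment into $K=\lceil4n/\log n\rceil$ open cells of equal length. On the segment, each node is piecewise affine with at most three breakpoints.

Let $g_1$ be the component of $g$ along the segment. Given $(g,R)$, a fixed cell contains a breakpoint with probability at most $3|g_1|/(K\sqrt{2\pi})$, because the density of $\beta$ is at most $1/\sqrt{2\pi}$. The unconditional probability is at most $3/(\pi K)\le1/K$.

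Let $Z_i$ count the cells that contain no breakpoint of the first $i$ nodes. Then $0\le Z_i-Z_{i+1}\le3$, and this difference has conditional mean at most $Z_i/K$ given the first $i$ nodes. When $Z_i>0$,
$$\log\frac{Z_i+3}{Z_{i+1}+3}\le\frac{Z_i-Z_{i+1}}{Z_{i+1}+3}\le\frac{Z_i-Z_{i+1}}{Z_i}.$$
Summing gives $\mathbb E\log\frac{K+3}{Z_n+3}\le n/K$. Hence, for large $n$,
$$\mathbb P(Z_n=0)\le\frac{n}{K\log(1+K/3)}\le\frac12 .$$

If $Z_n>0$, all elements of $V_n$ are affine on some cell $(i/K,(i+1)/K)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, and put $f(y)=cK^{1/2-s}\chi(Ky-i)$, extended by zero. For small $c$ we have $\|f\|_{H^s}\le1$. The $L^2$ distance from $f$ to the affine functions on that cell is a fixed positive multiple of $K^{-s}$.

(iii) Take the unit sphere of a $(d+1)$-dimensional subspace orthogonal to $w_1,\dots,w_n$. ∎

### 3.4 Proofs of technical lemmas

#### 3.4.1 Proof of Lemma 2

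The Gaussian kernel is positive semidefinite, so $G_t\succeq0$. Let $S_t=t^dG_t$, with kernel $K_t$. The volume bound for balls gives
$$\sup_x\int_{\mathcal M}t^de^{-ct^2\varrho(x,y)^2}dy\le C\qquad(t>0).\tag{8}$$
By Schur's test, $S_t\preceq CI$. From now on let $t\ge1$. Integrating over a ball of radius $1/t$ shows that the function $\alpha_t=S_t1$ is at least $c$.

We next show that $S_t$ preserves smoothness uniformly in $t$. For a vector field $X$, integration by parts gives
$$X(S_tF)(x)=S_t(XF)(x)+\int_{\mathcal M}\big[(X_x+X_y+\operatorname{div}X(y))K_t(x,y)\big]F(y)\,dy .$$
The same identity holds for any smooth kernel, so it can be iterated.

A product of at most $k$ operators $X_x+X_y$, applied to $|\iota(x)-\iota(y)|^2$, is a sum of at most $2^k$ terms
$$\big\langle Y\iota(x)-Y\iota(y),\ Y'\iota(x)-Y'\iota(y)\big\rangle .$$
Here $Y,Y'$ are products of at most $k$ fields. By regularity, each term is at most $C\varrho(x,y)^2$ in absolute value.

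It follows that a derivative of $S_tF$ of order at most $k$ is a finite sum of integrals of derivatives of $F$ of order at most $k$. The kernels in these integrals are bounded by
$$Ct^d(1+t^2\varrho^2)^ke^{-t^2\varrho^2/(2L^2)}\le Ct^de^{-ct^2\varrho^2}.$$
By (8), $S_t$ is uniformly bounded on $H^k$, and $\|\alpha_t\|_{C^k}\le C$. Hence also $\|1/\alpha_t\|_{C^k}\le C$.

Define $\Gamma_tf=f-S_t(f/\alpha_t)$. With $F=f/\alpha_t$, we have $\Gamma_tf(x)=\int K_t(x,y)(F(x)-F(y))\,dy$. Cauchy–Schwarz, (8), and (3) at the radii $i/t$ give
$$\|\Gamma_tf\|^2\le C\sum_{i\ge1}t^de^{-c(i-1)^2}(i/t)^{d+2}\|F\|_{H^1}^2 .$$
Altogether,
$$\|\Gamma_tf\|\le Ct^{-1}\|f\|_{H^1},\qquad\|\Gamma_tf\|_{H^k}\le C\|f\|_{H^k}.\tag{9}$$

For $\lambda\ge1$, put $\|f\|_{(\lambda)}^2=\|f\|^2+\lambda^{-2k}\|f\|_{H^k}^2$. The dual norm of $h$ is
$$\Theta(\lambda)=\big\|(I+\lambda^{-2k}\Lambda^{2k})^{-1/2}h\big\|\le\|h\| .$$
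Let $\xi\ge1$ and $t=\xi^k\lambda$. If $\|f\|_{(\lambda)}\le1$, then $\|f\|_{H^1}\le\lambda$, so (9) gives $\|\Gamma_tf\|_{(\xi\lambda)}\le C\xi^{-k}$. From the identity $\langle h,f\rangle=\langle S_th,f/\alpha_t\rangle+\langle h,\Gamma_tf\rangle$ we obtain
$$\Theta(\lambda)\le C\|S_{\xi^k\lambda}h\|+C\xi^{-k}\Theta(\xi\lambda),$$
with $C$ independent of $\xi$.

Take norms in $L^2([1,\infty),\lambda^{-1-2\sigma}d\lambda)$. The norm of $\Theta$ is finite, and the last term contributes at most $C\xi^{\sigma-k}$ times that norm. Fix $\xi$ so large that this factor is at most $1/2$. Absorbing the term and using $S_t^2\preceq CS_t$, we get
$$\int_1^\infty\Theta(\lambda)^2\lambda^{-1-2\sigma}d\lambda\le C\int_1^\infty t^{d-1-2\sigma}\langle h,G_th\rangle\,dt .$$
Finally, $\Theta(\lambda)^2\ge\frac12\|\mathbf 1_{[1,\lambda]}(\Lambda)h\|^2$, so the left side is at least $\|h\|_{H^{-\sigma}}^2/(4\sigma)$. ∎

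#### 3.4.2 Proof of Lemma 3

The spectral theorem gives
$$\langle F,D_\lambda^{-1}F\rangle\le\lambda^{-2t}\|F\|_{H^t}^2\qquad(0\le t\le\sigma).\tag{10}$$
Under (H3), the lemma follows from the case $t=0$, since $\rho$ is bounded.

*The case (H1).* We use an integration by parts of the kind familiar from composition operators on Sobolev spaces [19]. Let $1\le i\le k$, and let $F$ be a smooth function on $\mathbb R$ with $F^{(i)}\in L^2$. Put $\Psi(z)=\int_0^z(F^{(i)})^2$. Green's formula gives
$$R\int_{\mathcal M}F^{(i)}(Ru)^2|\nabla u|^2=\int_{\mathcal M}\langle\nabla[\Psi(Ru)],\nabla u\rangle=-\int_{\mathcal M}\Psi(Ru)\,\Delta u\le CU\|F^{(i)}\|_{L^2(\mathbb R)}^2 .$$

A derivative of $F(Ru)$ of order at most $i$ is a sum of terms, each equal to $R^jF^{(j)}(Ru)$ times a product of $j\le i$ derivatives of $u$. When $j=i$, all these derivatives are of first order, so their product is at most $CU^{i-1}|\nabla u|$ in absolute value. Thus
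$$\|F(Ru)\|_{H^i}\le CU^k\Big(R^{i-1/2}\|F^{(i)}\|_{L^2(\mathbb R)}+\sum_{j<i}R^j\sup_{|z|\le RU}|F^{(j)}(z)|\Big).\tag{11}$$
By the Sobolev embedding on $\mathbb R$ and density, the linear map $F\mapsto F(Ru)$ has norm at most $CU^kR^{i-1/2}$ from $H^i(\mathbb R)$ to $H^i(\mathcal M)$. Interpolation between consecutive integers gives
$$\|F(Ru)\|_{H^r}\le CU^kR^{r-1/2}\|F\|_{H^r(\mathbb R)}.\tag{12}$$

Choose a real Schwartz function $\vartheta$ with $\hat\vartheta=1$ on $[-2,2]$. Write $\rho=\rho_0+\rho_1$, where $\rho_0=\rho*\vartheta$. Since $\hat\rho_1(t)=(1-\hat\vartheta(t))\hat\nu(t)/(\mathrm it)^q$, hypothesis (H1) gives $\rho_1\in H^r(\mathbb R)$.

For $j\ge q$, we have $\rho_0^{(j)}=\nu*\vartheta^{(j-q)}\in L^1\cap L^\infty$. Repeated integration then gives $|\rho_0^{(j)}(z)|\le C(1+|z|)^{q-1-j}$ for $j<q$. For integers $i$ with $\max\{q,1\}\le i\le k$, estimate (11) therefore yields
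$$\|\rho_0(Ru)\|_{H^i}\le CU^{2k}R^{i-1/2}.$$
By interpolation, this also holds for $i=\sigma$.

Apply (10) with $t=\sigma$ to $\rho_0(Ru)$, and with $t=r$ to $\rho_1(Ru)$. Together with (12), this gives
$$\langle\phi,D_\lambda^{-1}\phi\rangle\le CU^{4k}R^{-1}\big((R/\lambda)^{2\sigma}+(R/\lambda)^{2r}\big)\le CU^{4k}R^{2r-1}\lambda^{-2r}.$$

*The case (H2).* Let $\kappa$ be the Lipschitz constant of $\rho$, and now put $\Psi(z)=\int_0^z|\rho|$. This function is bounded, monotone and Lipschitz. For real $y,y'$ we have $|y-y'|^2\le2\,\big|\,y|y|-y'|y'|\,\big|$. Also, $|(\rho|\rho|)'|\le2\kappa|\rho|$ almost everywhere. Hence
$$|\rho(z)-\rho(z')|^2\le4\kappa\,|\Psi(z)-\Psi(z')| .\tag{13}$$

Cover $\mathcal M$ by the interiors of finitely many closed coordinate cubes. Restrict $u$ to a coordinate segment $[0,1]$ in one of them, and let $0<t<1$. Divide the segment into $K=\lceil(R/t)^{1/p}\rceil$ equal intervals. Let $P$ be the piecewise Taylor polynomial of $u$ of degree $p-1$. Then
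$$|Ru-RP|\le CURK^{-p}\le CUt .$$
The function $P$ has at most $pK$ intervals of monotonicity, so $\Psi(RP)$ has total variation at most $CK$, jumps included. Using (13) and replacing $\Psi(Ru)$ by $\Psi(RP)$, we find
$$\int_0^{1-t}|\phi(y+t)-\phi(y)|^2dy\le CKt+CUt\le CUR^{1/p}t^{1-1/p}.$$

Integrate this over the other coordinates. For $0<r<1$, the quantity $\|\phi\|_{H^r}^2$ is bounded by a constant times the sum of $\|\phi\|^2$ and these squared coordinate differences integrated against $t^{-1-2r}dt$ over $(0,1)$. With $2r=1-2/p$ the integral converges, so $\|\phi\|_{H^r}^2\le CUR^{1/p}$. Inequality (10) completes the proof. ∎

#### 3.4.3 Proof of Lemma 4

We take the Fourier transform in the bias, as in ridgelet analysis [13]. This reduces the claim to Lemma 2.

Choose $\varphi\in C_c^\infty(-1,1)$ with $\int\varphi=1$, and put $\psi=\varphi^{(q)}*\rho=\varphi*\nu$. The function $\psi$ and all its derivatives are integrable, and $\hat\psi(0)=\nu(\mathbb R)\ne0$.

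Choose also $\chi\in C_c^\infty(-1,1)$ equal to $1$ near the origin. For an integer $j_0\ge0$, to be fixed below, put $\psi_*(z)=(1-\chi(2^{-j_0}z))\psi(z)$. As $j_0\to\infty$, this function tends to zero in $W^{k,1}(\mathbb R)$. Thus
$$|\hat\psi_*(t)|\le\epsilon(j_0)\,(1+|t|)^{-k},\qquad\text{where }\epsilon(j_0)\to0 .\tag{14}$$

Fix $h\in L^2(\mathcal M)$, a vector $g$ and a scale $j\ge j_0$. For a function $F$ on $\mathbb R$, write
$$\mathcal R_F(\beta)=\int_{\mathcal M}h(x)\,F\big(2^j(u_g(x)+\beta)\big)\,dx .$$
We have $\mathcal R_\psi(\beta)=\int\varphi^{(q)}(y)\mathcal R_\rho(\beta-2^{-j}y)\,dy$. Since $|u_g|\le T$, we also have $\mathcal R_\psi(\beta)=\mathcal R_{\psi_*}(\beta)$ for $|\beta|>T+1$. These two facts and Minkowski's inequality give
$$C\int_{|\beta|\le T+2}\mathcal R_\rho^2\,d\beta\ \ge\int_{|\beta|\le T+1}\mathcal R_\psi^2\,d\beta\ \ge\int_{\mathbb R}\big(\mathcal R_\psi^2-\mathcal R_{\psi_*}^2\big)\,d\beta .\tag{15}$$
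By Plancherel's theorem, the right side equals
$$\frac{2^{-2j}}{2\pi}\int_{\mathbb R}\big(|\hat\psi|^2-|\hat\psi_*|^2\big)(2^{-j}t)\,\Big|\int_{\mathcal M}h\,e^{\mathrm itu_g}dx\Big|^2dt .$$

We now average over $g$. On $\{|\beta|\le T+2\}$, the density of $\beta$ is at least $ce^{-T^2}$. Hence
$$\langle h,\Sigma_jh\rangle\ge c\,\mathbb E_g\Big[e^{-2T^2}\int_{|\beta|\le T+2}\mathcal R_\rho^2\,d\beta\Big].$$
Because $T^2=\langle g,Qg\rangle$, the factor $e^{-2T^2}$ turns the law of $g$ into a multiple of a Gaussian law with covariance $(I+4Q)^{-1}$. Therefore
$$\mathbb E_g\Big[e^{-2T^2}\Big|\int_{\mathcal M}h\,e^{\mathrm itu_g}dx\Big|^2\Big]=\det(I+4Q)^{-1/2}\,\langle h,G_{|t|}h\rangle,$$
where $G_t$ is the operator of Lemma 2 for the embedding $\tilde\iota=(I+4Q)^{-1/2}\iota$.

By (5), we have $I\preceq I+4Q\preceq CI$, so $\tilde\iota$ is $(k+1,C)$-regular. By (5) again, $\det(I+4Q)^{-1/2}\ge e^{-2\operatorname{tr}Q}\ge c$. Combining these facts with (15) gives
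$$C\,2^{2j}\langle h,\Sigma_jh\rangle\ge\int_{\mathbb R}\big(|\hat\psi|^2-|\hat\psi_*|^2\big)(2^{-j}t)\,\langle h,G_{|t|}h\rangle\,dt .$$

Put $\gamma=\sigma-(d-1)/2$. Then $0<\gamma<k$ and $d+1-2\sigma=2-2\gamma$. For $l\ge j_0$, summation over $j$ yields
$$C\,2^{-2l\sigma}\langle h,B_lh\rangle\ge\int_{\mathbb R}\big(W(t)-W_*(t)\big)\langle h,G_{|t|}h\rangle\,dt,\tag{16}$$
where
$$W(t)=\sum_{j=j_0}^l2^{-2j\gamma}|\hat\psi(2^{-j}t)|^2,\qquad W_*(t)=\sum_{j=j_0}^l2^{-2j\gamma}|\hat\psi_*(2^{-j}t)|^2 .$$

Choose $t_0\in(0,1]$ such that $|\hat\psi|\ge|\hat\psi(0)|/2$ on $[-t_0,t_0]$. For $|t|\le t_02^l$, keep in $W(t)$ only the smallest $j\ge j_0$ with $|t|\le t_02^j$. This gives
$$W(t)\ge c_1(2^{j_0}+|t|)^{-2\gamma}\qquad(|t|\le t_02^l).$$
To bound $W_*$, use (14) and split the sum at $2^j=|t|$. Both parts are geometric, because $0<\gamma<k$, and we obtain
$$W_*(t)\le C\epsilon(j_0)^2(2^{j_0}+|t|)^{-2\gamma}\qquad(t\in\mathbb R).$$
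The constants $c_1$ and $C$ in these two bounds do not depend on $j_0$. Fix $j_0$ so that $C\epsilon(j_0)^2\le c_1/2$.

The right side of (16) is then at least
$$\frac{c_1}2\int_{\mathbb R}(2^{j_0}+|t|)^{-2\gamma}\langle h,G_{|t|}h\rangle\,dt-c_1\int_{|t|>t_02^l}|t|^{-2\gamma}\langle h,G_{|t|}h\rangle\,dt .$$
Since $-2\gamma=d-1-2\sigma$, Lemma 2 bounds the first integral below by $c\|h\|_{H^{-\sigma}}^2$. The inequality $G_t\preceq Ct^{-d}I$ bounds the second integral above by $C2^{-2l\sigma}\|h\|^2$.

We conclude that $2^{2l\sigma}\Lambda^{-2\sigma}\preceq C(I+B_l)$, which proves the lemma for $l\ge j_0$. For $l<j_0$, the lemma holds because $D_{2^l}\preceq CI$. ∎

## 4 Discussion

Under (H1), the span of $n$ random nodes approximates $H^s(\mathcal M)$ in expectation at the same rate as the first $n$ Laplace–Beltrami eigenfunctions. Unlike the eigenfunctions, the nodes can be generated before anything about the manifold is known. Charts, estimated tangent spaces and an estimate of $d$ are all unnecessary, and the output weights solve one ridge regression problem.

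The rates under the weaker hypotheses are not matched by our lower bound. Under (H2) there is an arbitrarily small loss in the exponent, and under (H3) we obtain $d+1$ in place of $d$. We do not know whether these losses, or the restrictions on $s$, are necessary.

Our constants are free of $N$, but we have not tracked their dependence on $d$. The question in [2] about exponential versus superexponential constants is therefore not addressed here. Finally, the results concern approximation, and learning the output weights from finitely many noisy samples requires a separate analysis.
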